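\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{\bf Worst-case vertex misalignment and changepoint localization in the Atlanta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
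\maketitle

\begin{abstract}
Errors in the vertex correspondence of a network time series need not be independent of the networks. We determine the cost of such errors in the Atlanta model of Chen et al., where $n$ scalar latent positions follow random walks on $N$ states and the jump probability changes once. We assume that the states fill a fixed compact subinterval of $(0,1)$, that the two jump probabilities are fixed in $(0,1/2)$, that $\sqrt n\log n\le N\le n^{O(1)}$, and that the changepoint is at least $4\lceil N/\sqrt n\rceil$ steps from either end. Suppose each network has at most $\alpha n$ mislabeled vertices, where $\alpha=0$ or $\alpha n\ge\log^2n$. Then the minimax localization error, in time steps, is
\[
\frac Nn+\frac{N}{n^{3/4}}\min\{\alpha\sqrt N,1\},
\]
up to constant factors and an additive constant. In this range, mislabeling a fraction $N^{-1/2}$ of the vertices can do as much harm as discarding every label, while randomly shuffling a known half of them leaves the rate unchanged. The lower bound comes from a relabeling under which the series is close in total variation to a perfectly aligned series with a different changepoint.
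\end{abstract}

\section{Introduction}

A changepoint in a time series of networks may alter how the vertices move without altering the distribution of any single network. Methods for localizing such a change, including the Euclidean mirrors of \citet{athreya} and \citet{firstorder}, compare each vertex with itself at other times. They therefore need a vertex correspondence, and it is natural to ask how accurate that correspondence must be.

\citet{chen} introduced the \emph{Atlanta model} to study this question. Its latent positions are stationary random walks on $N$ states, and only their jump probability changes. They model misalignment by shuffling a fixed fraction $\alpha$ of the vertices uniformly at random. They prove that the squared distance underlying the mirror then concentrates around a convex combination of its aligned and fully shuffled values, and that the fully shuffled population mirror does not depend on the changepoint. From these results and from simulations, they conclude that a few wrong labels are manageable and that many are fatal. They do not give a lower bound over all estimators.

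Random shuffling is a special kind of error. A correspondence obtained by graph matching or tracking is computed from the data, so its mistakes depend on the data. We therefore allow any relabeling that moves at most $\alpha n$ of the $n$ vertices in each network. We fix the jump probabilities, keep the states away from $0$ and $1$, and keep the changepoint away from the ends of the series. We take $\sqrt n\log n\le N\le n^{O(1)}$, and $\alpha=0$ or $\alpha n\ge\log^2n$. Under these conditions we show that one plus the minimax localization error has order $1+r$, where
\begin{equation}\label{eq:r}
r:=\frac Nn+\frac{N}{n^{3/4}}\min\{\alpha\sqrt N,1\}.
\end{equation}
For example, let $N=n$. With correct labels the error is $O(1)$ time steps, and it remains $O(1)$ if a known half of the vertices is shuffled at random. With $k$ worst-case label errors per network, its order is $1+\min\{k,\sqrt n\}/n^{1/4}$. So $\sqrt n$ wrong labels remove the entire benefit, in rate, of the other $n-\sqrt n$.

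This qualifies both of the conclusions above. No method retains its optimal aligned accuracy under all small misalignments. On the other hand, complete shuffling is not fatal, because fluctuations of the empirical degree distribution still locate the change.

Label errors have also been studied in two-sample network testing \citep{saxena,dan}. Worst-case corruption has been studied for univariate mean changepoints \citep{liyu} and for vertices of a single random graph \citep{acharya}. The closest corruption model to ours allows a fraction of the entries in each coordinate of a sample to be altered \citep{liu,diak}; lower bounds there use couplings that disagree in few coordinates. These adversaries may overwrite data. Ours must leave every network unchanged up to isomorphism, so we need a coupling that has few disagreements and also preserves every unlabeled network exactly. Constructing it is the main work of this paper. We transport one law to the other along an interpolation, an idea that goes back to \citet{moser}, using a Markov chain of label swaps.

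Our estimators draw on known ideas. That unlabeled samples retain information about their joint law is familiar from the broken sample problem \citep{bai,jiao} and from inference on untracked particles \citep{golden,transport}. We also use pre-averaging \citep{jacod} and cosine transforms \citep{todorov} from volatility estimation; see \citet{bibinger} for volatility changepoints under noise.

\medskip\noindent
\textbf{Notation} We write $[n]=\{1,\dots,n\}$. For a signed measure on a finite set, $\|\cdot\|_1$ is its total mass in absolute value, and $\TV(P,Q)=\frac12\|P-Q\|_1$. The Frobenius norm is $\|\cdot\|_F$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters $a,b,p,q,K$ below, but not on $n,N,m,\alpha$ or the changepoint.

\section{Vertex misalignment: random and worst-case}

Fix $0<a<b<1$, distinct $p,q\in(0,1/2)$, and $K\ge1$.

\begin{model}[Atlanta model; \citealp{chen}]\label{mod}
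Let $\delta=(b-a)/(N-1)$. The latent positions $(X_{it})_t$, $i\in[n]$, are independent Markov chains on $\{a,a+\delta,\dots,b\}$, started from the uniform distribution. Between times $t-1$ and $t$, a chain moves by $+\delta$ with probability $p_t$ and by $-\delta$ with probability $p_t$. Otherwise it stays in place, and a move that would leave $[a,b]$ is suppressed. Here $p_t=p$ for $t\le\tau$ and $p_t=q$ for $t>\tau$.

Given all latent positions $\bX$, the edge $\{i,l\}$ is present at time $t$ with probability $X_{it}X_{lt}$, independently over pairs and times. We write $P_\tau$ for the law of the adjacency matrices $\bA_1,\dots,\bA_m$.
\end{model}

We measure the changepoint $\tau$ in time steps, so the rescaled changepoint $t^*$ of \citet{chen} is about $\tau/m$. Their simulations use $[a,b]=[0.1,0.9]$. Their formal definition has $a=0$, a case we do not cover.

\begin{definition}[$\alpha$-misalignment]
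An \emph{$\alpha$-misalignment} is a sequence $\pi$ of random permutation matrices $\bP_1,\dots,\bP_m$, each moving at most $\alpha n$ vertices. They may depend in any way on the networks, the latent positions and the model parameters. We observe $(\bP_t\bA_t\bP_t^\top)_{t\in[m]}$, whose law we denote by $P_\tau^\pi$.
\end{definition}

The \emph{$\alpha$-shuffling} of \citet{chen} is the special case in which the $\bP_t$ are independent uniform permutations of the last $\lfloor\alpha n\rfloor$ vertices, drawn independently of everything else.

Throughout we assume
\begin{equation}\label{eq:range}
\sqrt n\log n\le N\le n^K,\qquad \alpha\in\{0\}\cup[n^{-1}\log^2n,\,1],
\end{equation}
and we set
\[
L:=2\lceil N/\sqrt n\rceil .
\]
Then $L\delta\asymp n^{-1/2}$, so one network determines a latent position to within about $L$ states. In terms of $L$,
\[
r\asymp Ln^{-1/2}+\min\{\alpha L^{3/2},\,Ln^{-1/4}\}.
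\]

\section{Moving and recovering the changepoint}

\subsection{A misalignment that moves the changepoint}

Our main result is that relabeling alone can move the changepoint by order $r$ steps while leaving almost no trace.

\begin{thm}\label{thm:move}
For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Consider Model~\ref{mod} with $n\ge n_0$ and \eqref{eq:range}, and let $\tau,\tau'\in[m]$ satisfy $|\tau-\tau'|\le cr$. Then there is an $\alpha$-misalignment $\pi$ such that
\[
\TV(P_\tau^\pi,P_{\tau'})\le\epsilon .
\]
Given the model parameters and $\tau'$, the misalignment can be taken to be a randomized function of $\bA_1,\dots,\bA_m$.
\end{thm}

The second law here is that of a perfectly aligned series. Hence any estimator that is accurate on aligned data will usually report a value near $\tau'$. Any diagnostic for misalignment will raise an alarm with nearly the same probability as on aligned data. This includes the check, suggested by \citet{chen}, of shuffling a few vertices and examining the sensitivity of the result.

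The exponents can be understood informally as follows. Changing the jump probability at one step can be imitated by displacing each vertex's observations by about $L^{-1/2}$ states at many nearby times. Since observations have a resolution of $L$ states, this requires altering a fraction $L^{-3/2}$ of them. Swapping labels can displace vertices relative to others with similar positions. It cannot displace a whole group of similar vertices, and there are about $\sqrt n$ distinguishable groups. These leave a discrepancy of $n^{1/4}/L$ per step. A shift by $h$ steps is thus feasible when $hL^{-3/2}\lesssim\alpha$ and $hn^{1/4}/L$ is small.

\subsection{An estimator that attains the bound}

We use only the degrees. Let $d_{it}$ be the degree of the vertex labeled $i$ at time $t$, and put $y_{it}=d_{it}/\sqrt n$. Let $X$ be uniform on the state space, and define
\[
\mu_k=\EE X^k,\qquad \sigma^2(x)=\mu_1x-\mu_2x^2,\qquad g_j=(L-|j|)_+,\qquad \beta=\frac{n\delta^2}{L}\sum_jg_j^2\asymp1 .
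\]
For $L+1\le u\le m-L+1$, we estimate the local average
\[
\bar p_u:=\sum_jg_j^2\,p_{u+j}\Big/\sum_jg_j^2
\]
from the networks in the window $J=\{u-L,\dots,u+L-1\}$.

The first statistic uses the labels but limits the influence of each one:
\[
W_u^{\rm lab}=\frac1n\sum_{i=1}^n\cos\Big(\frac1{\sqrt L}\sum_{t=u}^{u+L-1}\sin(y_{it}-y_{i,t-L})\Big).
\]
It is calibrated by the function
\[
\Psi(\theta)=\EE\exp\Big(-\tfrac14\big(1-e^{-4\sigma^2(X)}\big)-\beta\mu_1^2e^{-2\sigma^2(X)}\theta\Big),
\]
which satisfies $-\Psi'\asymp1$ on $[0,1/2]$.

The second statistic ignores the labels. Fix a smooth probability density $\eta$ supported in $[1,2]$, and let $\langle f,f'\rangle=\operatorname{Re}\int f\,\overline{f'}\,\eta\,d\omega$. Put $w_t=-1$ for $t<u$ and $w_t=1$ for $t\ge u$. Split $J$ into $J_0$ and $J_1$ according to the parity of $t-u$. Since $L$ is even, $w$ sums to zero on each part. Define
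\[
V_e(\omega)=\frac1{\sqrt{nL}}\sum_{t\in J_e}w_t\sum_{i=1}^n\exp(\mathrm i\omega y_{it})\quad(e=0,1),\qquad W_u^{\rm unl}=\langle V_0,V_1\rangle .
\]
Its calibrating constant is $\Gamma=\frac12\beta\mu_1^2\int\omega^2\,\EE e^{-\omega^2\sigma^2(X)}\,\eta(\omega)\,d\omega\asymp1$.

\begin{algorithm}[Localization under misalignment]\label{alg}\
\begin{enumerate}
\item If $\alpha\le N^{-1/2}$, let $\hat p_u$ minimize $|\Psi(\theta)-W_u^{\rm lab}|$ over $\theta\in[0,1/2]$. Otherwise let $\hat p_u=W_u^{\rm unl}/\Gamma$.
\item Set $\hat p=\hat p_{L+1}$ and $\hat q=\hat p_{m-L+1}$.
\item Output a minimizer $\hat\tau$, over $L+1\le t\le m-L+1$, of
\[
(\hat q-\hat p)\sum_{u=L+1}^t\Big(\hat p_u-\frac{\hat p+\hat q}2\Big).
\]
\end{enumerate}
\end{algorithm}

The algorithm needs the state space and must know whether $\alpha\le N^{-1/2}$. It does not need $p$ or $q$.

\begin{thm}\label{thm:upper}
For every $\epsilon>0$ there are $C$ and $n_0$ with the following property. Consider Model~\ref{mod} with $n\ge n_0$, \eqref{eq:range} and $2L\le\tau\le m-2L$. Under every $\alpha$-misalignment, Algorithm~\ref{alg} satisfies
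\[
\PP\big(|\hat\tau-\tau|>C(1+r)\big)\le\epsilon .
\]
\end{thm}

For a class $\mathcal M$ of misalignments, define the minimax error $R_\epsilon(\mathcal M)$ as the least integer $h\ge0$ for which some estimator has $P^\pi_\tau(|\hat\tau-\tau|>h)\le\epsilon$ for all $\pi\in\mathcal M$ and all $2L\le\tau\le m-2L$.

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1/4]$. In Model~\ref{mod}, assume \eqref{eq:range} and $m\ge5L$. For large $n$, with constants that also depend on $\epsilon$, the following hold.
\begin{itemize}
\item[i.] If $\mathcal M$ consists of all $\alpha$-misalignments, then $1+R_\epsilon(\mathcal M)\asymp1+r$.
\item[ii.] If $\mathcal M$ consists of the $\alpha$-shuffling, with $\alpha\le1/2$, then $1+R_\epsilon(\mathcal M)\asymp1+N/n$.
\item[iii.] If $\mathcal M$ consists of the complete shuffling, then $1+R_\epsilon(\mathcal M)\asymp1+N/n^{3/4}$.
\end{itemize}
\end{corollary}

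\section{Conclusion and discussion}

In the Atlanta model, the fraction of correct labels does not by itself measure the value of an alignment. In the range \eqref{eq:range}, a known correct half gives the aligned rate. An alignment known only to be correct on a fraction $1-N^{-1/2}$ of the vertices guarantees no better rate than having no alignment. The two rates differ by an unbounded factor when $N/n^{3/4}\to\infty$, and by a factor of order $n^{1/4}$ when $N\ge n$. When $N\ge n^2$, already $\log^2n$ wrong labels per network cause the full loss.

These are statements about precision. Since $r=o(L)$, the rescaled changepoint $\tau/m$ can be estimated consistently under the assumptions of Theorem~\ref{thm:upper}, even without labels.

We have not shown that a particular graph matching algorithm makes errors as harmful as those of Theorem~\ref{thm:move}. The theorem does show that a bound on the number of matching errors cannot exclude this. We leave open the case $a=0$, sparse networks, shrinking $|p-q|$, and latent dimension greater than one.

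\appendix
\section{Proof of theoretical results}

Throughout, $n$ is large, and notation introduced in a subsection is local to it. We write $F=O_*(x)$ if $\|F\|_{L^\varrho}\lesssim x$ for each moment order $\varrho$ that the argument requires. There are finitely many such orders, depending only on $K$. Products of $O_*$ terms are bounded by H\"older's inequality. We use Burkholder's inequality in the form
\[
\Big\|\sum_jD_j\Big\|_{L^\varrho}\le C_\varrho\Big(\sum_j\|D_j\|_{L^\varrho}^2\Big)^{1/2},\qquad\varrho\ge2,
\]
for martingale differences $D_j$.

\subsection{Proof of Theorem \ref{thm:move}}

If $N<n^{3/4}$, then $r<2$ and there is nothing to prove once $c\le1/2$. We therefore assume $N\ge n^{3/4}$, so that $L\ge n^{1/4}$. We extend the model to the times $-2L^2,\dots,m+2L^2$ and discard the extra networks at the end.

We first unfold the walk. For $z\in\mathbb Z_{2N}=\{0,\dots,2N-1\}$, put
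\[
x(z)=a+\delta\min\{z,\,2N-1-z\}.
\]
Let $Z_{it}$ be independent walks on this cycle, started uniformly, whose step at time $t$ is $+1$, $-1$ or $0$ with probabilities $p_t$, $p_t$ and $1-2p_t$. Then $X_{it}=x(Z_{it})$ has the law in Model~\ref{mod}. The map $x$ is affine on each \emph{half} $\{0,\dots,N-1\}$ and $\{N,\dots,2N-1\}$.

We next replace the networks by an array with independent rows. Let $B_z$ be the $\mathrm{Bin}(n-1,x(z))$ mass function. Given $Z$, draw $Y_{it}\sim B_{Z_{it}}$ independently. At time $t$, let vertex $i$ nominate a uniformly random set of $Y_{it}$ other vertices, and join two vertices when each nominates the other. Given $Z$, all nominations are independent, and $i$ nominates $l$ with probability $X_{it}$. So this produces exactly the networks of Model~\ref{mod}. The rule that generates a network from column $t$ of $Y$ commutes with relabeling.

A \emph{swap} exchanges two entries in one column of $Y$. The following proposition says that an infinitesimal change of one jump probability can almost be produced by swaps.

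\begin{proposition}\label{prop:flow}
Fix $t_*\in[m]$ and $\theta$ between $p$ and $q$. Let $Q_\theta$ be the law of $Y$ when $p_t=p$ for $t<t_*$, $p_{t_*}=\theta$, and $p_t=q$ for $t>t_*$. Then
\begin{equation}\label{eq:aligned}
\|\partial_\theta Q_\theta\|_1\lesssim\sqrt n/L .
\end{equation}
Moreover, for either choice of sign there is a Markov generator $\cL_\theta$ on arrays, measurable in $\theta$, with these properties.
\begin{itemize}
\item[i.] Every jump is a swap in a column $t$ with $|t-t_*|\le L^2$.
\item[ii.] At every state, the total jump rate in each column is $O(nL^{-3/2})$.
\item[iii.] $\|\pm\partial_\theta Q_\theta-Q_\theta\cL_\theta\|_1\lesssim n^{1/4}/L$.
\end{itemize}
\end{proposition}

We begin with two lemmas. Put $\gamma_z=B_{z+1}-B_z$, a signed measure of total mass zero. For a signed measure $\gamma$, let $\|\gamma\|_{z,\varrho}$ be the norm of $\gamma/B_z$ in $L^\varrho(B_z)$.

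\begin{lemma}\label{lem:bin}
Fix $\varrho\ge2$. Let $z,z'$ be at cyclic distance $D$, and put $\mathcal E=\exp(C_\varrho D^2/L^2)$ for a large enough $C_\varrho$. Then
\[
\|B_{z'}-B_z\|_{z,\varrho}\lesssim\mathcal ED/L,\qquad\|\gamma_{z'}\|_{z,\varrho}\lesssim\mathcal E/L .
\]
If $z,z+1,z',z'+1$ lie in the same half, then also $\|\gamma_{z'}-\gamma_z\|_{z,\varrho}\lesssim\mathcal ED/L^2$.
\end{lemma}

\begin{proof}
Let $\mathsf B_x$ be the $\mathrm{Bin}(n-1,x)$ mass function, and let $x,x'\in[a,b]$ and $j\in\{1,2\}$. By Cauchy--Schwarz,
\[
\EE_x\Big|\frac{\partial_{x'}^j\mathsf B_{x'}}{\mathsf B_x}\Big|^\varrho
\le\Big(\EE_{x'}\Big|\frac{\partial_{x'}^j\mathsf B_{x'}}{\mathsf B_{x'}}\Big|^{2\varrho}\Big)^{1/2}
\Big(\EE_{x'}\Big(\frac{\mathsf B_{x'}}{\mathsf B_x}\Big)^{2\varrho-2}\Big)^{1/2}.
\]
The first factor is $O(n^{j\varrho/2})$, by the central moments of the binomial distribution. The last expectation factors over the $n-1$ trials and equals $(1+O((x-x')^2))^{n-1}$. So $\partial^j_{x'}\mathsf B_{x'}/\mathsf B_x$ has $L^\varrho(\mathsf B_x)$ norm $\lesssim n^{j/2}e^{Cn(x-x')^2}$.

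Now integrate the first derivative over an interval of length at most $D\delta$ or $\delta$, or the second derivative over a $\delta\times D\delta$ rectangle. The three bounds follow from $\sqrt n\,\delta\asymp1/L$.
\end{proof}

Let $c_0\in(0,1)$ be a small constant, chosen in \eqref{eq:D} below. Define time and space scales
\[
T_k=2^kL,\qquad\ell_k=\big\lceil\sqrt{T_k}+2^{-k/2}L\big\rceil,\qquad0\le k\le\kappa,
\]
where $\kappa$ is the largest integer with $T_\kappa\le c_0L^2$. Then $1\le\kappa\lesssim\log n$ and $\ell_{k-1}\asymp\ell_k\lesssim L$. Summing two geometric series gives
\begin{equation}\label{eq:geom}
\sum_{k=0}^\kappa\sqrt{\ell_k/L}\lesssim1 .
\end{equation}

The next lemma concerns a single walk $Z_0=z,Z_1,\dots$ on the cycle, of length at least $T_\kappa$, with constant jump probability $w\in\{p,q\}$. Its observations are $Y_j\sim B_{Z_j}$, $j\ge0$, and their joint law is $\nu_z$. For a random variable $F$, let $[F]$ denote the signed measure $y\mapsto\EE[F\mathbf 1\{Y=y\}]$. The lemma represents a shift of the starting point at each time scale.

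\begin{lemma}\label{lem:shift}
There are functions $U^0,\dots,U^\kappa$ and $G^0,\dots,G^{\kappa-1}$ of the walk and its observations such that, uniformly in $z$:
\begin{itemize}
\item[i.] $\EE U^k=0$ and $U^k=O_*(T_k^{-1/2})$.
\item[ii.] The measures $[U^0]-(\nu_{z+1}-\nu_z)$ and $[U^k-U^{k+1}-G^k]$ have $\|\cdot\|_1$ norm $O((2w)^L)$.
\item[iii.] We have
\[
G^k=\sum_{j=0}^{2T_k-1}\phi^k_j\,\frac{\gamma_{Z_j}(Y_j)}{B_{Z_j}(Y_j)},\qquad\phi_j^k=\bar\phi_j^k+O_*(\ell_k/L).
\]
Here $\phi^k_j$ depends only on the walk and $Y_0,\dots,Y_{j-1}$, and $\bar\phi^k_j\in[0,1]$ is a constant independent of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\ge1$, block $k$ consists of the steps $s$ with $T_{k-1}<s\le T_k$. To \emph{raise} the walk in block $k$, choose one of its zero steps in that block uniformly and change it to $+1$. If there is no zero step, which has probability at most $(2w)^L$, do nothing. Let $\nu^{(k)}$ be the law of observations drawn along the raised walk, and put $\nu^{(0)}=\nu_{z+1}$.

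Let $M_k^0$ and $M_k^1$ count the steps equal to $0$ and $+1$ in block $k$. Fix a path and one of its $+1$ steps $s$ in this block. The probability that raising produces this path by changing step $s$ is the original probability of the path times $(1-2w)/(w(M_k^0+1))$. Hence, apart from the exceptional event, the raised walk has density
\[
\Lambda_k=\frac{(1-2w)M_k^1}{w(M_k^0+1)}
\]
with respect to the original walk. Given the raised walk, the changed step is uniform among its $+1$ steps in the block. Binomial concentration gives $\Lambda_k=1+O_*(T_k^{-1/2})$. For $k\ge1$, set $U^k=\Lambda_k-\EE\Lambda_k$. Then $[U^k]=\nu^{(k)}-\nu_z$, up to an error of norm $O((2w)^L)$.

Let $R_j=B_{Z_j+1}(Y_j)/B_{Z_j}(Y_j)$, and define
\[
G^k=\Lambda_{k+1}\operatorname*{Avg}_{s,s'}\Big(\prod_{j=s}^{s'-1}R_j-1\Big).
\]
The average is over the $+1$ steps $s'$ in block $k+1$ and the zero steps $s$ in block $k$. For $k=0$ we take $s=0$. An empty average is zero.

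Under the weight $\Lambda_{k+1}$, the walk is distributed as one raised at $s'$. Multiplying by the product moves the observations at times $s,\dots,s'-1$ up by one state as well. They are then distributed as observations of the original walk shifted by one from time $s$ on. Thus $[G^k]=\nu^{(k)}-\nu^{(k+1)}$, with the same exponentially small error. Setting $U^0=U^1+G^0$ proves (ii).

Telescoping the product gives the sum in (iii), with
\[
\phi_j^k=\Lambda_{k+1}\operatorname*{Avg}_{s,s'}\Big(\mathbf 1\{s\le j<s'\}\prod_{l=s}^{j-1}R_l\Big).
\]
Given the walk, the $R_l$ are independent with mean one, and $R_l-1=O_*(1/L)$ by Lemma~\ref{lem:bin}. Their integer moments are therefore $1+O(L^{-2})$. Since $T_k\le L^2$, all the products are $O_*(1)$, and Burkholder's inequality shows that they are $1+O_*(\sqrt{T_k}/L)$.

If we replace the products by one, then $\phi^k_j$ becomes a product of three factors. They are $\Lambda_{k+1}$, the fraction of admissible $s$ with $s\le j$, and the fraction of admissible $s'$ with $s'>j$. By binomial concentration, each is within $O_*(T_k^{-1/2})$ of a constant in $[0,1]$. Both $\sqrt{T_k}/L$ and $T_k^{-1/2}$ are at most $\ell_k/L$, which proves (iii).

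Finally, given the walk, $G^0$ is a sum of $2L$ martingale differences, each $O_*(1/L)$. So it is centered and $O_*(L^{-1/2})$, which completes (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
We now use $[F]$ for the whole array $Y$.

\medskip\noindent\emph{Step 1: the derivative as a bilinear form.}
Let $\cA$ be the $\sigma$-field generated by all $Z_{i,t_*-1}$ and $Z_{i,t_*}$. Split each row into a past side, read backward from $t_*-1$, and a future side, read forward from $t_*$. Given $\cA$, these $2n$ half-rows are independent, and Lemma~\ref{lem:shift} applies to each. We mark the past by $-$ and the future by $+$.

One row of $Y$ has law
\[
\frac1{2N}\sum_z\nu_z^-\otimes\big(\nu_z^++\theta(\nu_{z+1}^++\nu_{z-1}^+-2\nu_z^+)\big).
\]
By summation by parts, its derivative in $\theta$ is
\[
-\frac1{2N}\sum_z(\nu^-_{z+1}-\nu^-_z)\otimes(\nu^+_{z+1}-\nu^+_z).
\]
Let $I=\{i:Z_{i,t_*-1}=Z_{i,t_*}\}$, and call the common value the \emph{anchor} of $i$. The probability that $i\in I$ with anchor $z$ is $(1-2\theta)/(2N)$. View $U^{k,\pm}=(U_i^{k,\pm})_{i\in I}$ as vectors in $\RR^I$. Lemma~\ref{lem:shift}(ii) gives
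\begin{equation}\label{eq:bilinear}
\partial_\theta Q_\theta\approx-\frac1{1-2\theta}\,\big[U^{0,-}\cdot U^{0,+}\big].
\end{equation}
Here $\approx$ allows an error of norm $n^{O(1)}(2\max\{p,q\})^L$, which is $o(1/L)$ because $L\ge n^{1/4}$.

For any $\cA$-measurable matrix $\mathbf M$, conditional independence and Lemma~\ref{lem:shift}(i) give
\begin{equation}\label{eq:frob}
\EE\big[(U^{k,-}\cdot\mathbf MU^{k,+})^2\mid\cA\big]\lesssim\|\mathbf M\|_F^2/T_k^2 .
\end{equation}
Taking $k=0$ and $\mathbf M=\mathbf I$ proves \eqref{eq:aligned}.

\medskip\noindent\emph{Step 2: decomposition over scales.}
For $0\le k<\kappa$, partition the cycle into arcs with lengths between $\ell_k$ and $2\ell_k$. A \emph{cell} is the set of $i\in I$ whose anchor lies in a given arc. Let $\bH_k$ be the projection of $\RR^I$ that subtracts the mean within each cell. Put $\bH_{-1}=\mathbf I$ and $\bH_\kappa=0$. Then
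\begin{align}
U^{0,-}\cdot U^{0,+}={}&\sum_{k=0}^\kappa U^{k,-}\cdot(\bH_{k-1}-\bH_k)U^{k,+}\notag\\
&+\sum_{k=0}^{\kappa-1}\Big((U^{k,-}-U^{k+1,-})\cdot\bH_kU^{k,+}+U^{k+1,-}\cdot\bH_k(U^{k,+}-U^{k+1,+})\Big).\label{eq:tele}
\end{align}
For $k<\kappa$, the matrix $\bH_{k-1}-\bH_k$ is a difference of two projections of rank $O(N/\ell_k)=O(2^{k/2}\sqrt n)$. For $k=\kappa$, its squared Frobenius norm is at most $n$. By \eqref{eq:frob}, the first sum has $L^2$ norm at most a constant times
\begin{equation}\label{eq:coarse}
\sum_{k<\kappa}\frac{2^{k/4}n^{1/4}}{2^kL}+\frac{\sqrt n}{L^2}\lesssim\frac{n^{1/4}}L .
\end{equation}

Inside $[\,\cdot\,]$, Lemma~\ref{lem:shift}(ii) and the conditional independence of the half-rows let us replace $U^k-U^{k+1}$ by $G^k$, up to $\approx$. For each $k<\kappa$ and each side, we are left with a term
\begin{equation}\label{eq:term}
\sum_{i\in I}v_iG_i^k,\qquad v=\bH_kU .
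\end{equation}
The vector $U$ comes from the opposite side. Given $\cA$, its coordinates are independent, centered and $O_*(T_k^{-1/2})$. By Minkowski's inequality, $v_i=O_*(T_k^{-1/2})$ as well.

\medskip\noindent\emph{Step 3: realizing \eqref{eq:term} by swaps.}
Fix $k$ and a side, and write $T=T_k$ and $\ell=\ell_k$. Fix also a column $j<2T$ on this side and a nonempty cell $\cC$. For $i\in\cC$, abbreviate by $Z_i,Y_i,\phi_i$ the state, observation and coefficient in this column. Write $B_i=B_{Z_i}$, $\gamma_i=\gamma_{Z_i}$, $\bar\phi=\bar\phi^k_j$ and $\|\cdot\|_{(l)}=\|\cdot\|_{Z_l,2}$. For $i,l\in\cC$, define
\[
f_{il}=\frac{v_i\phi_i}{|\cC|}\frac{\gamma_i(Y_i)}{B_i(Y_i)},\qquad
f'_{il}=\frac{v_i\phi_i}{|\cC|}\frac{\gamma_i(Y_l)}{B_l(Y_l)}\frac{B_l(Y_i)}{B_i(Y_i)} .
\]
The term \eqref{eq:term} is the sum of all $f_{il}$ over pairs, cells and columns.

The coefficient $v_i\phi_i$ does not involve the observations in this column. Given everything else, $f_{il}$ turns the law $B_i\otimes B_l$ of $(Y_i,Y_l)$ into a multiple of $\gamma_i\otimes B_l$, for $i\ne l$. Likewise $f'_{il}$ turns it into the same multiple of $B_l\otimes\gamma_i$. Since also $f_{ii}=f'_{ii}$, we conclude that
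\begin{equation}\label{eq:odd}
[f_{il}]-[f'_{il}]\ \text{ is odd under the swap of entries $i$ and $l$ in this column.}
\end{equation}

We show that the sum of the $f'_{il}$ is small. Write $\sum_{i,l\in\cC}f'_{il}=E_1+E_2$, where
\[
E_1=\sum_l\frac{\bar\gamma(Y_l)}{B_l(Y_l)},\qquad\bar\gamma=\frac1{|\cC|}\sum_iv_i\phi_i\gamma_i,\qquad
E_2=\sum_{i\ne l}\frac{v_i\phi_i}{|\cC|}\frac{\gamma_i(Y_l)}{B_l(Y_l)}\Big(\frac{B_l(Y_i)}{B_i(Y_i)}-1\Big).
\]
All expectations in the rest of this step are conditional on $\cA$.

Let $D$ be the cyclic distance between $Z_i$ and $Z_l$. Their anchors are within $2\ell$ of each other, and each has made at most $2T$ steps. We have $T\le\ell^2\lesssim L^2$ and $T\le c_0L^2$. By Hoeffding's inequality, we can fix $c_0$ so small that
\begin{equation}\label{eq:D}
D=O_*(\ell),\qquad\mathcal E=O_*(1)
\end{equation}
in every application of Lemma~\ref{lem:bin}.

Given all walks and all other columns, each summand of $E_2$ is centered in $Y_i$ and in $Y_l$ separately. Summands with different unordered pairs $\{i,l\}$ are therefore orthogonal. By Lemma~\ref{lem:bin},
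\begin{equation}\label{eq:E2}
\EE E_2^2\le\frac2{|\cC|^2}\sum_{i\ne l}\EE\Big[v_i^2\phi_i^2\,\|\gamma_i\|_{(l)}^2\,\|B_l-B_i\|_{(i)}^2\Big]\lesssim\frac{\ell^2}{TL^4}.
\end{equation}

Similarly, $\EE E_1^2=\sum_l\EE\|\bar\gamma\|_{(l)}^2$. This is where we use the centering within cells. Let $h_i$, $i\in\cC$, be fixed vectors in a Hilbert space, with mean $\bar h$. Then $\sum_iv_ih_i=\sum_iU_i(h_i-\bar h)$, so for every $h$,
\[
\EE\Big\|\sum_iv_ih_i\Big\|^2\lesssim\frac1T\sum_i\|h_i-\bar h\|^2\le\frac1T\sum_i\|h_i-h\|^2 .
\]
Since $U$ is independent of the current side, we may apply this with $h_i=\phi_i\gamma_i$ and $h=\bar\phi\gamma_l$. This gives
\[
\EE E_1^2\lesssim\frac1{T|\cC|^2}\sum_{i,l}\EE\Big[(\phi_i-\bar\phi)^2\|\gamma_i\|_{(l)}^2+\|\gamma_i-\gamma_l\|_{(l)}^2\Big].
\]
The first term in the expectation contributes $O(\ell^2/L^4)$, by Lemmas~\ref{lem:bin} and~\ref{lem:shift}(iii). So does the second, on the event that $Z_i,Z_i+1,Z_l,Z_l+1$ lie in one half.

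Let $\Delta_\cC\ell$ be the distance from the arc of $\cC$ to the nearest endpoint of a half. By Hoeffding's inequality, the complementary event has probability $O(e^{-c\Delta_\cC^2})$. On it we use $\|\gamma_i-\gamma_l\|_{(l)}=O_*(1/L)$ and Cauchy--Schwarz. Thus
\begin{equation}\label{eq:E1}
\EE E_1^2\lesssim\frac{\ell^2}{TL^4}+\frac{e^{-c\Delta_\cC^2/2}}{TL^2}.
\end{equation}

The variable $E_1+E_2$ is centered given all walks, the opposite side, and the columns before $j$ on this side. It does not involve later columns. Different cells are independent. Hence these variables are orthogonal over columns and cells. There are $2T$ columns and $O(N/\ell)$ cells, and $\sum_\cC e^{-c\Delta_\cC^2/2}\lesssim1$. By \eqref{eq:E2} and \eqref{eq:E1}, their sum has second moment at most a constant times
\[
\frac{N\ell}{L^4}+\frac1{L^2}\lesssim\frac{\sqrt n}{L^2}\cdot\frac{\ell}{L}+\frac1{L^2}.
\]
Now sum the square roots over $k$ and the two sides. By \eqref{eq:geom}, the total of all $f'_{il}$ has $L^2$ norm $O((n^{1/4}+\kappa)/L)=O(n^{1/4}/L)$.

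Since $\|[F]\|_1\le\EE|F|$, we can combine this with \eqref{eq:bilinear}, \eqref{eq:tele} and \eqref{eq:coarse} to obtain
\begin{equation}\label{eq:div}
\Big\|\pm\partial_\theta Q_\theta-\sum\zeta\Big\|_1\lesssim\frac{n^{1/4}}L,\qquad\zeta=\mp\frac{[f_{il}]-[f'_{il}]}{1-2\theta}.
\end{equation}
The sum is over scales, sides, columns, cells and pairs.

\medskip\noindent\emph{Step 4: the jump rates.}
For each $\zeta$, let the chain perform the corresponding swap at rate $\zeta_-(y)/Q_\theta(y)$ in state $y$. Here $\zeta_-$ is the negative part, and $Q_\theta$ has full support. By \eqref{eq:odd}, the swap carries $\zeta_-$ to $\zeta_+$. The resulting generator $\cL'$ therefore satisfies $Q_\theta\cL'=\sum\zeta$. It has properties (i) and (iii), and it remains to enforce (ii).

Let $F_t$ be the sum of all $|f_{il}|+|f'_{il}|$ belonging to column $t$, over all scales. The total rate $\mathcal J_t$ in that column satisfies $\mathcal J_t(Y)\lesssim\EE[F_t\mid Y]$.

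Given $\cA$, the cells at scale $k$ make independent contributions to $F_t$. By Lemma~\ref{lem:bin} and \eqref{eq:D}, the contribution of $\cC$ is $O_*(|\cC|T_k^{-1/2}L^{-1})$. Since $\sum_kT_k^{-1/2}\lesssim L^{-1/2}$,
\[
\EE[F_t\mid\cA]\lesssim nL^{-3/2}.
\]
The cycle can be covered by $O(\sqrt n)$ arcs of length $L$, each containing $O(\sqrt n)$ anchors in expectation. Binomial tail bounds thus give $\max_\cC|\cC|=O_*(\sqrt n)$, so $\sum_\cC|\cC|^2=O_*(n^{3/2})$ at each scale. Burkholder's inequality over cells, followed by a sum over $k$, gives
\[
F_t-\EE[F_t\mid\cA]=O_*(n^{3/4}L^{-3/2}).
\]
By Jensen's inequality, there is a constant $\Phi\asymp nL^{-3/2}$ with $(\mathcal J_t(Y)-\Phi)_+=O_*(\Phi n^{-1/4})$.

Obtain $\cL_\theta$ from $\cL'$ by disabling all swaps in column $t$ at states where $\mathcal J_t>2\Phi$. Then (ii) holds, and
\[
\|Q_\theta\cL_\theta-Q_\theta\cL'\|_1\le2\sum_t\EE\big[\mathcal J_t\mathbf 1\{\mathcal J_t>2\Phi\}\big]\le4\sum_t\frac{\EE(\mathcal J_t-\Phi)_+^\varrho}{\Phi^{\varrho-1}}\lesssim L^2\Phi n^{-\varrho/4}.
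\]
For $\varrho=6K+4$ this is $O(1/L)$, so (iii) is preserved. All rates are explicit measurable functions of $\theta$.
\end{proof}

We now prove Theorem~\ref{thm:move}.

\begin{proof}
Let $h=|\tau-\tau'|$. Pass from $\tau$ to $\tau'$ by changing the $h$ relevant jump probabilities in order, each linearly over one unit of an auxiliary time $\lambda\in[0,h]$. Write $Q^\lambda$ for the resulting law of $Y$. Proposition~\ref{prop:flow} applies at every noninteger $\lambda$.

Suppose first that the first term in \eqref{eq:r} is the larger. Then $h\le2cN/n$, and \eqref{eq:aligned} gives $\TV(P_\tau,P_{\tau'})\lesssim h\sqrt n/L\lesssim c$. For small $c$, the identity permutations suffice.

Otherwise $\alpha n\ge\log^2n$ and $h\lesssim c\min\{\alpha L^{3/2},Ln^{-1/4}\}$. Start from $Y\sim Q^0$. Run the time-inhomogeneous chain whose generator $\cL^\lambda$ is $|p-q|$ times that of Proposition~\ref{prop:flow}, with the appropriate sign. Let $\widetilde Q$ be its law at time $h$, and let $\mathcal K_{\lambda,h}$ be its transition kernels. Duhamel's formula reads
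\[
Q^h-\widetilde Q=\int_0^h(\partial_\lambda Q^\lambda-Q^\lambda\cL^\lambda)\,\mathcal K_{\lambda,h}\,d\lambda .
\]
Markov kernels contract $\|\cdot\|_1$, so $\|Q^h-\widetilde Q\|_1\lesssim hn^{1/4}/L\lesssim c$.

Let $\bP_t$ be the product of the swaps made in column $t$. Their number is stochastically dominated by a Poisson variable with mean $O(hnL^{-3/2})$, which is at most $\alpha n/8$ for small $c$. The probability that it exceeds $\alpha n/2$ is at most $e^{-\alpha n/4}\le e^{-(\log^2n)/4}$. Only $O(h+L^2)=n^{O(1)}$ columns can be affected. So with probability $1-o(1)$, every $\bP_t$ moves at most $\alpha n$ vertices.

Generate the networks $\bA_t$ from the initial array $Y$, independently of the chain given $Y$. They have law $P_\tau$. Because nomination commutes with relabeling, $(\bP_t\bA_t\bP_t^\top)_t$ is distributed as the networks generated from the final array. Its law is therefore within $O(c)$ of $P_{\tau'}$.

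On the event that some $\bP_t$ exceeds the budget, replace all of them by the identity. This gives an $\alpha$-misalignment with $\TV(P^\pi_\tau,P_{\tau'})\le O(c)+o(1)\le\epsilon$. Finally, drawing $\pi$ from its conditional law given $\bA_1,\dots,\bA_m$ makes it a randomized function of the networks.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The theorem rests on the following bounds for a single window.

\begin{proposition}\label{prop:spot}
For the aligned series, uniformly in $u$ and $\tau$,
\begin{align}
\EE|W_u^{\rm lab}-\Psi(\bar p_u)|&\lesssim n^{-1/2}+L^{-1},\label{eq:lab}\\
\EE|W_u^{\rm unl}-\Gamma\bar p_u|&\lesssim n^{-1/4}+L^{-1}.\label{eq:unl}
\end{align}
The bound \eqref{eq:lab} also holds if the average defining $W_u^{\rm lab}$ is restricted to a fixed set of at least $n/2$ vertices. An $\alpha$-misalignment changes $W_u^{\rm lab}$ by at most $4\alpha\sqrt L$ and does not change $W_u^{\rm unl}$.
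\end{proposition}

We use one standard variance bound. Suppose independent random variables are attached to the pairs of vertices, and $f_i$ depends only on the pairs containing $i$. Then
\begin{equation}\label{eq:read2}
\Var\sum_if_i\le2\sum_i\Var f_i .
\end{equation}
Indeed, each nonconstant component of the Hoeffding decomposition receives contributions from at most two of the $f_i$.

Fix the window $J$. Put $x_i=X_{i,u-L}$, $\bar x=n^{-1}\sum_ix_i$ and $\lambda=\bar x/\mu_1$. Then $\lambda\in[a/b,b/a]$ and $\lambda=1+O_*(n^{-1/2})$. For $t\in J$, the representation on the cycle shows that
\begin{equation}\label{eq:disp}
|X_{it}-x_i|\lesssim n^{-1/2}\ \text{ surely},\qquad X_{it}-x_i=O_*((nL)^{-1/2}).
\end{equation}
The second bound also holds given $x_i$. Define
\[
\chi(x;\omega)=\exp\big(\mathrm i\omega\sqrt n\,\mu_1x-\omega^2\sigma^2(x)/2\big).
\]

\begin{lemma}\label{lem:cf}
For $t\in J$ and $\omega\in[1,3]$,
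\[
\EE[\exp(\mathrm i\omega y_{it})\mid\bX]=\chi(X_{it};\lambda\omega)\exp(\varepsilon_{it}(\omega)).
\]
In the norm of $C^2[1,3]$, the function $\varepsilon_{it}$ is surely $O(1)$ and is $O_*(n^{-1/2})$. In the same norm, $\varepsilon_{it}-\varepsilon_{it'}=O_*((nL)^{-1/2})$ for $t,t'\in J$.
\end{lemma}

\begin{proof}
The left side is $\prod_{l\ne i}\big(1+X_{it}X_{lt}(e^{\mathrm i\omega/\sqrt n}-1)\big)$. For $z\in[0,1]$ and small $s$,
\[
\log\big(1+z(e^{\mathrm is}-1)\big)=\mathrm izs-z(1-z)s^2/2+s^3F(z,s)
\]
with $F$ smooth. Put $m_k(t)=n^{-1}\sum_lX_{lt}^k$. Summing over $l$ gives
\begin{align*}
\varepsilon_{it}(\omega)={}&\mathrm i\omega\sqrt n\,X_{it}(m_1(t)-\bar x)-\frac{\omega^2}2\Big(X_{it}(m_1(t)-\mu_1)-X_{it}^2(m_2(t)-\mu_2)\Big)\\
&+\frac{\omega^2}2(\lambda^2-1)\sigma^2(X_{it})+\frac{\omega^3}{n^{3/2}}\sum_lF\Big(X_{it}X_{lt},\frac\omega{\sqrt n}\Big)-\log\big(1+X_{it}^2(e^{\mathrm i\omega/\sqrt n}-1)\big).
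\end{align*}
The vertices are independent and their marginals are uniform at all times. Hence $m_k(t)-\mu_k=O_*(n^{-1/2})$, and by \eqref{eq:disp}, $m_k(t)-m_k(t')=O_*(n^{-1/2}(nL)^{-1/2})$.

The first term is thus surely $O(1)$ and is $O_*((nL)^{-1/2})$. Each other term is surely $O(1)$, is $O_*(n^{-1/2})$, and varies by $O_*((nL)^{-1/2})$ between times in $J$. The same bounds hold for the first two derivatives in $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spot}]
Relabeling only permutes the degrees, so $W_u^{\rm unl}$ is invariant. A correctly labeled vertex keeps its degree. Hence at most $2L\alpha n$ of the $y_{it}$ in the window change, and each affects $W_u^{\rm lab}$ by at most $2/(n\sqrt L)$. This proves the last assertion.

\medskip\noindent\emph{Proof of \eqref{eq:lab}.}
Put $\rho_0=n^{-1/2}+L^{-1}$. Fix $i$ and write $\sigma^2=\sigma^2(x_i)$. For $u\le t<u+L$, let
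\[
D_t=y_{it}-y_{i,t-L},\qquad\Theta_t=\sqrt n\,\mu_1(X_{it}-X_{i,t-L})=O_*(L^{-1/2}).
\]
By Lemma~\ref{lem:cf}, for $\omega\in\{1,2,3\}$, the number $\EE[\exp(\mathrm i\omega D_t)\mid\bX]$ has modulus $e^{-\omega^2\sigma^2}+O_*(n^{-1/2})$ and argument $\omega\Theta_t+O_*((nL)^{-1/2})$.

Use $\sin^2D=(1-\cos2D)/2$ and $\sin^3D=(3\sin D-\sin3D)/4$. The first three conditional cumulants of $\sin D_t$ are then
\[
e^{-\sigma^2}\Theta_t+O_*(\rho_0L^{-1/2}),\qquad\tfrac12(1-e^{-4\sigma^2})+O_*(\rho_0),\qquad O_*(L^{-1/2}).
\]
Given $\bX$, the $L$ variables $\sin D_t$ are independent and bounded. Expand the logarithm of each characteristic function at $L^{-1/2}$, with remainder $O(L^{-2})$. This gives
\[
\EE\Big[\cos\Big(\frac1{\sqrt L}\sum_t\sin D_t\Big)\Bigm|\bX\Big]
=e^{-(1-e^{-4\sigma^2})/4}\cos\Big(\frac{e^{-\sigma^2}}{\sqrt L}\sum_t\Theta_t\Big)+O_*(\rho_0).
\]
The main terms are bounded and i.i.d.\ over $i$, so their average is within $O_*(n^{-1/2})$ of their mean. Also $\Var(W^{\rm lab}_u\mid\bX)\lesssim1/n$, by \eqref{eq:read2} applied to the edge histories of the pairs. It remains to compute the mean.

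With probability $1-O(L/N)=1-O(n^{-1/2})$, the point $x_i$ is more than $2L$ states from both ends. The walk then cannot reach an end within the window. Its steps are $\delta\xi_s$, where the $\xi_s$ are independent with $\PP(\xi_s=1)=\PP(\xi_s=-1)=p_s$, and
\[
\sum_t\Theta_t=\sqrt n\,\mu_1\delta\sum_sg_{s-u}\xi_s .
\]
Put $z_s=e^{-\sigma^2}\mu_1\sqrt{n/L}\,\delta g_{s-u}=O(L^{-1/2})$. Given such an $x_i$, the cosine has mean
\[
\prod_s\big(1-2p_s(1-\cos z_s)\big)=\exp\big(-\beta\mu_1^2e^{-2\sigma^2}\bar p_u\big)+O(1/L).
\]
Averaging over $x_i$ gives $\Psi(\bar p_u)+O(\rho_0)$. The same argument applies to any fixed set of at least $n/2$ vertices.

\medskip\noindent\emph{Proof of \eqref{eq:unl}.}
We work in the real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathsf e_y(\omega)=\exp(\mathrm i\omega y)$. Two integrations by parts give
\begin{equation}\label{eq:ibp}
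|\langle f\mathsf e_y,f'\mathsf e_{y'}\rangle|\lesssim\frac{\|f\|_{C^2}\|f'\|_{C^2}}{1+(y-y')^2}
\end{equation}
for any two functions $f,f'\in C^2[1,2]$. Let $M_t$ be the largest number of the $X_{it}$ in an interval of length $n^{-1/2}$. Since $N\ge\sqrt n$, binomial tail bounds give $M_t=O_*(\sqrt n)$. Uniformly in $y\in\RR$ and $z\in[a,b]$,
\begin{equation}\label{eq:crowd}
\sum_i\frac1{1+(y-\sqrt n\,zX_{it})^2}\lesssim M_t .
\end{equation}

\emph{Reduction to independent vertices.} Let $S_e=\EE[V_e\mid\bX]$, and define
\[
S_e^*=\frac1{\sqrt n}\sum_iU_{ie},\qquad U_{ie}(\omega)=\frac1{\sqrt L}\sum_{t\in J_e}w_t\,\chi(X_{it};\omega).
\]
The pairs $(U_{i0},U_{i1})$ are i.i.d. They are centered, because the marginals are constant and $\sum_{J_e}w_t=0$. Subtracting $\chi(x_i;\omega)$ from each term and using \eqref{eq:disp}, we see that $U_{ie}=f_{ie}\mathsf e_{\sqrt n\mu_1x_i}$. Here $f_{ie}=O_*(1)$ in $C^2$ on any fixed compact interval, also given $x_i$. In particular $S_e^*(\omega)=O_*(1)$, uniformly for $\omega$ in such an interval.

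By Lemma~\ref{lem:cf},
\[
S_e-S_e^*(\lambda\,\cdot)=\frac1{\sqrt n}\sum_ic_i\,\mathsf e_{\sqrt n\bar xx_i},\qquad c_i=\frac1{\sqrt L}\sum_{t\in J_e}w_t\,(h_{it}-h_{i,u-L}),
\]
where
\[
h_{it}(\omega)=\exp\big(\mathrm i\omega\sqrt n\,\bar x(X_{it}-x_i)-\lambda^2\omega^2\sigma^2(X_{it})/2\big)\,\big(\exp(\varepsilon_{it}(\omega))-1\big).
\]
In $C^2$, the first factor is $O(1)$ and varies in $t$ by $O_*(L^{-1/2})$. The second is $O_*(n^{-1/2})$ and varies by $O_*((nL)^{-1/2})$. So $\|c_i\|_{C^2}=O_*(n^{-1/2})$. By \eqref{eq:ibp}, \eqref{eq:crowd} and Schur's test,
\[
\|S_e-S_e^*(\lambda\,\cdot)\|^2\lesssim\frac{M_{u-L}}n\sum_i\|c_i\|_{C^2}^2=O_*(n^{-1/2}).
\]
The substitution $\omega\mapsto\omega/\lambda$ replaces $\eta$ by $\eta(\cdot/\lambda)/\lambda$. This differs from $\eta$ by $O(|\lambda-1|)$ and is supported in a fixed compact interval. We conclude that
\begin{equation}\label{eq:S}
\|S_e\|=O_*(1),\qquad\langle S_0,S_1\rangle=\langle S_0^*,S_1^*\rangle+O_*(n^{-1/4}).
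\end{equation}

\emph{Edge noise.} By \eqref{eq:read2}, the conditional covariance operator of $\sum_i\mathsf e_{y_{it}}$ given $\bX$ is dominated by $2\sum_i\EE[\mathsf e_{y_{it}}\otimes\mathsf e_{y_{it}}\mid\bX]$. This operator has trace $2n$. By Schur's test for its Gram kernel and \eqref{eq:ibp}, its norm is at most a constant times
\[
\sup_y\sum_i\EE\Big[\frac1{1+(y-y_{it})^2}\Bigm|\bX\Big]\lesssim M_t .
\]
The last step uses \eqref{eq:crowd}, the bound $\EE[(y_{it}-\sqrt n\,m_1(t)X_{it})^2\mid\bX]\lesssim1$, and the inequality $(1+(s+s')^2)^{-1}\le2(1+s'^2)/(1+s^2)$.

Different times are independent given $\bX$. So the conditional covariance $\Sigma_e$ of $V_e$ has trace $O(1)$ and operator norm $O_*(n^{-1/2})$, and $V_0,V_1$ are conditionally independent. Thus $\EE[W_u^{\rm unl}\mid\bX]=\langle S_0,S_1\rangle$ and
\begin{equation}\label{eq:noise}
\Var(W_u^{\rm unl}\mid\bX)=\operatorname{tr}(\Sigma_0\Sigma_1)+\langle S_1,\Sigma_0S_1\rangle+\langle S_0,\Sigma_1S_0\rangle=O_*(n^{-1/2}).
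\end{equation}

\emph{Latent fluctuations.} Write
\[
\langle S_0^*,S_1^*\rangle=\frac1n\sum_i\langle U_{i0},U_{i1}\rangle+\frac1n\sum_{i\ne l}\langle U_{i0},U_{l1}\rangle .
\]
The first term has variance $O(1/n)$. The second is centered, and its summands are orthogonal over unordered pairs. By \eqref{eq:ibp}, its variance is at most
\begin{equation}\label{eq:latent}
2\,\EE\langle U_{10},U_{21}\rangle^2\lesssim\EE\big(1+n(x_1-x_2)^2\big)^{-2}\lesssim n^{-1/2}.
\end{equation}

\emph{The mean.} Put $\vartheta_t=\sqrt n\,\mu_1(X_{1t}-x_1)=O_*(L^{-1/2})$. Replacing $\sigma^2(X_{1t})$ by $\sigma^2(x_1)$ changes $U_{1e}$ by $O_*(n^{-1/2})$. Next expand $\cos(\omega(\vartheta_t-\vartheta_{t'}))$ to second order, with remainder $O_*(L^{-2})$. Since $\sum_{J_e}w_t=0$, only the cross term survives:
\[
\operatorname{Re}U_{10}(\omega)\overline{U_{11}(\omega)}=\frac{\omega^2e^{-\omega^2\sigma^2(x_1)}}L\Big(\sum_{t\in J_0}w_t\vartheta_t\Big)\Big(\sum_{t\in J_1}w_t\vartheta_t\Big)+O_*(\rho_0).
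\]
The main term has bounded conditional mean given $x_1$. So values of $x_1$ within $2L$ states of an end contribute $O(n^{-1/2})$. For all other values,
\[
\sum_{t\in J_e}w_t\vartheta_t=\sqrt n\,\mu_1\delta\sum_{|s-u|<L}\big(\tfrac12g_{s-u}+O(1)\big)\xi_s,
\]
with deterministic coefficients. Since $\EE\xi_s^2=2p_s$, we obtain $\EE\langle U_{10},U_{11}\rangle=\Gamma\bar p_u+O(\rho_0)$. Together with \eqref{eq:S}, \eqref{eq:noise} and \eqref{eq:latent}, this proves \eqref{eq:unl}.
\end{proof}

We now prove Theorem~\ref{thm:upper}.

\begin{proof}
Assume $q>p$; the other case is symmetric. Let $\hat p_u^{\,0}$ be the estimate computed from the aligned series. Define
\[
e_u=\frac{|\hat p_u^{\,0}-\bar p_u|}{q-p}+C\alpha\sqrt L\,\mathbf 1\{\alpha\le N^{-1/2}\}.
\]
For large $C$, Proposition~\ref{prop:spot} gives $|\hat p_u-\bar p_u|\le(q-p)e_u$ under every $\alpha$-misalignment. It also gives
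\[
\EE e_u\le\rho,\qquad\text{where }\rho\asymp(1+r)/L=o(1).
\]
Extend the model to all integer times. Then $(e_u)_{u\ge\tau+L}$ and $(e_u)_{u\le\tau-L+1}$ are stationary, because their windows lie within one regime.

The weights $g_j^2$ are symmetric and decrease in $|j|$. So for $j\ge1$,
\begin{equation}\label{eq:drift}
\frac{\bar p_{\tau+j}-(p+q)/2}{q-p}=\frac{g_0^2/2+\sum_{l=1}^{j-1}g_l^2}{\sum_lg_l^2}\ge\frac{\min\{j,L\}}{4L}.
\end{equation}
The same bound holds for $((p+q)/2-\bar p_{\tau+1-j})/(q-p)$. The condition on $\tau$ ensures that $\bar p_{L+1}=p$ and $\bar p_{m-L+1}=q$.

Let $1\le H\le L$ be an integer. By Markov's inequality, $e_{L+1}$ and $e_{m-L+1}$ are at most $H/(16L)$, except with probability $O(\rho L/H)$. In that case $\hat q>\hat p$, and $(\hat p+\hat q)/2$ is within $(q-p)H/(16L)$ of $(p+q)/2$.

Suppose in addition that $\hat\tau=\tau+h$ with $h\ge H$. Then $\sum_{j=1}^h(\hat p_{\tau+j}-(\hat p+\hat q)/2)\le0$, and \eqref{eq:drift} forces
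\begin{equation}\label{eq:bad}
\sum_{j=1}^he_{\tau+j}\ge\frac{h\min\{h,L\}}{8L}-\frac{hH}{16L}\ge\frac{h\min\{h,L\}}{16L}.
\end{equation}
By Markov's inequality, the probability that \eqref{eq:bad} holds for some $h\le L$ in $[2^kH,2^{k+1}H)$ is $O(\rho L/(2^kH))$. These probabilities sum to $O(\rho L/H)$.

If \eqref{eq:bad} holds for some $h>L$, then the average of $e_{\tau+j}$ is at least $1/16$ over $1\le j\le L$ or over $L<j\le h$. The first event has probability $O(\rho)$. For the second we use the maximal ergodic inequality: a nonnegative stationary sequence $(e'_j)$ satisfies $\PP(\sup_kk^{-1}\sum_{j\le k}e'_j>x)\le\EE e'_1/x$. This again gives $O(\rho)$.

The case $\hat\tau\le\tau-H$ is the same with time reversed. Hence
\[
\PP(|\hat\tau-\tau|\ge H)\lesssim\rho L/H .
\]
Take $H$ to be a sufficiently large multiple of $1+r$, rounded up. This is at most $L$ for large $n$, and the theorem follows.
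\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The upper bounds in (i) and (iii) follow from Theorem~\ref{thm:upper}, with $\alpha=1$ for (iii). For (ii), run Algorithm~\ref{alg} with $W_u^{\rm lab}$ averaged over the first $\lceil n/2\rceil$ vertices. Their degrees are unaffected by the shuffling, so the preceding proof applies with $\rho\asymp n^{-1/2}+L^{-1}$.

For the lower bound in (i), apply Theorem~\ref{thm:move} with tolerance $1/4$ and $c\le1$. Take $\tau=2L$ and $\tau'=\tau+\lfloor cr\rfloor$. Both are admissible, because $r\le L$ and $m\ge5L$. Suppose $2R_\epsilon<\lfloor cr\rfloor$. Then for an optimal estimator, the event $\{|\hat\tau-\tau|\le R_\epsilon\}$ has probability at least $3/4$ under $P_\tau^\pi$ and at most $1/4$ under $P_{\tau'}$. This contradicts $\TV(P_\tau^\pi,P_{\tau'})\le1/4$. So $R_\epsilon\ge\lfloor cr\rfloor/2$.

For (ii) and (iii), use Theorem~\ref{thm:move} with budgets $0$ and $1$ respectively, and then apply the random shuffling to both series. This cannot increase total variation. In (ii) the misalignment is the identity. In (iii) it has no effect on the law of the completely shuffled series. The same testing argument then gives the stated lower bounds.
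\end{proof}

\end{document}
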